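# Can a Tractable Heuristic Inherit the Topology of $h^+$? On Local Minima and Causal Graph Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2011) proved that the optimal relaxation heuristic $h^+$ has no local minima if the causal graph is acyclic and all transitions are invertible. Since $h^+$ is **NP**-hard to compute, planners approximate it, typically by an estimate between $h^{\max}$ and $h^+$ or by one between $h^+$ and $h^{\mathrm{add}}$. We ask whether any polynomial-time heuristic in one of these two ranges satisfies Hoffmann's theorem. Assuming $\mathbf{FPT}\ne\mathbf{W[1]}$, none does. Even with chain causal graphs and one condition per operator, each such heuristic has, on some tasks of size $N$, local minima that take a climb of more than $N^{1-\varepsilon}$ to escape. Assuming only $\mathbf P\ne\mathbf{NP}$, local minima are unavoidable for every polynomial-time heuristic that dominates the landmark count and exceeds the larger of $h^{\mathrm{add}}$ and the goal distance by at most a factor $2^{(\log N)^{1-\varepsilon}}$. If the number of conditions per operator is bounded, the deciding parameter is the depth $d$ of the causal graph. Both ranges then contain heuristics without local minima that are computable in time $N^{O(d)}$, and this exponent is optimal under the Exponential Time Hypothesis. Finally, if the goal assigns every variable, the sum of the variables' individual goal distances can be raised in polynomial time to an admissible heuristic without local minima, at any depth.

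## 1. Introduction

The success of the delete relaxation is commonly explained by the search topology of $h^+$, the length of an optimal relaxed plan. In many benchmarks $h^+$ has no local minima (Hoffmann, 2005). Hoffmann (2011) found a structural cause for this: an acyclic causal graph together with invertible transitions excludes local minima under $h^+$. This is the basic result behind his TorchLight analysis, and we call the tasks it covers *basic tasks*.

Planners do not normally compute $h^+$, which is **NP**-hard (Bylander, 1994). Optimal planners use estimates such as LM-cut (Helmert & Domshlak, 2009), which lie between $h^{\max}$ and $h^+$. We call these *lower heuristics*. Satisficing planners use estimates such as FF's heuristic with best supporters (Hoffmann & Nebel, 2001; Keyder & Geffner, 2008), which lie between $h^+$ and $h^{\mathrm{add}}$. We call these *upper heuristics*.

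Hoffmann's proof needs optimal relaxed plans, so it does not cover these estimates. That could be an accident of their design. A better tie-breaking rule, cost partitioning or relaxed plan extraction might restore the theorem. Is there *any* polynomial-time lower or upper heuristic that has no local minima on basic tasks?

The hardness of $h^+$ does not settle this, because each requirement is easy to meet alone. Both ranges contain polynomial-time heuristics. The heuristic that is 1 on all solvable non-goal states has no local minima. Plan existence is easy as well: a basic task is solvable iff its relaxation is. We show that the combination is hard:

> *Unless $\mathbf{FPT}=\mathbf{W[1]}$, every polynomial-time lower heuristic and every polynomial-time upper heuristic has local minima on some basic tasks.*

The two ranges fail for opposite reasons. A task can force every plan through a state that *commits* to a candidate solution of a hard problem. There, even $h^{\max}$ notices if the candidate is wrong. A lower heuristic that never rises must therefore know at the outset whether a correct candidate exists. A task can also force every plan through a state that has *forgotten* a solution. Even $h^{\mathrm{add}}$ could exploit that solution earlier on. An upper heuristic that never rises must therefore rediscover it.

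With a bounded number of conditions per operator, both effects need long paths in the causal graph. We prove a matching positive result, and obtain a dichotomy by causal graph depth.

Section 2 gives the background, Section 3 shows the argument in its simplest form, and Section 4 summarizes the results. Sections 5 and 6 present the negative and the positive results. Sections 7 and 8 discuss related work and conclude. Proofs that are only outlined in the text are given in full in Appendix A.

## 2. Background

A *planning task* $(X,s_I,s_G,O)$ has finite-domain variables $X$, an initial state $s_I$, a partial state $s_G$ as its goal, and unit-cost operators $O$. We identify partial states with sets of *facts* $x=c$. The goal is *complete* if it assigns every variable. For a partial state $q$, we write $s[q]$ for $s$ overwritten by $q$.

In a *basic task*, each variable $x$ has an undirected multigraph on its values, its *domain transition graph* (DTG). An edge $e=\{c,c'\}$ carries a set $\mathrm{cond}(e)$ of *conditions*, which are facts on other variables. It stands for two operators, which move $x$ from $c$ to $c'$ and from $c'$ to $c$ when $\mathrm{cond}(e)$ holds. The *causal graph* has an arc $(y,x)$ if an edge of $x$ has a condition on $y$, and it must be acyclic.¹

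When we say that an edge *requires* $y$ to be in a set $A$, we mean a bundle of parallel edges, one with condition $y=a$ for each $a\in A$. Throughout, we use four parameters:

- $N$ is the total number of facts, operators and conditions.
- $d\ge1$ bounds the *depth*, the number of arcs on a longest path of the causal graph.
- $p\ge1$ bounds the number of conditions per edge.
- $D$ is the largest domain size.

In the *relaxation*, variables accumulate values instead of switching between them. Let $R_W(s)$ be the set of facts reachable from $s$ in the relaxation using only edges from a set $W$. An optimal relaxed plan uses each edge at most once, so

$$h^+(s)=\min\{|W| : s_G\subseteq R_W(s)\}.$$

If $s'$ results from $s$ by traversing an edge of $W$, then each of the two states is reachable from the other. Hence

$$R_W(s')=R_W(s). \tag{1}$$

This is the key observation in Hoffmann's proof.

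The heuristics $h^{\max}$ and $h^{\mathrm{add}}$ (Bonet & Geffner, 2001) give cost 0 to the facts of $s$. Any other fact costs the minimum, over its achieving operators, of 1 plus the cost of the precondition. The cost of a set of facts is the maximum, respectively the sum, of their costs, and the heuristic value is the cost of $s_G$.

The *landmark count* $h^L(s)$ is the number of facts outside $s$ that every relaxed plan for $s$ achieves. It is computable in polynomial time (cf. Hoffmann, Porteous, & Sebastia, 2004). By $h^{\mathrm{dtg}}(s)$ we denote the sum, over the goal variables, of the DTG distance to the goal value, ignoring conditions. By $h^*$ we denote the true goal distance. On basic tasks,

$$h^{\max},\ h^L,\ h^{\mathrm{dtg}}\ \le\ h^+\ \le\ h^{\mathrm{add}},\ h^* .$$

A *heuristic* $h$ maps a task and a state to $\mathbb N\cup\{\infty\}$. It is 0 exactly on goal states and $\infty$ exactly on unsolvable states. Running times refer to evaluating one state, and include any preprocessing of the task.

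Following Hoffmann (2011), an *exit* for a state $s$ with $0<h(s)<\infty$ is a state that is reachable from $s$, has value $h(s)$, and has a successor of smaller value. The *exit distance* of $s$ is its distance to a nearest exit. The state $s$ is a *local minimum* if no path on which $h$ never increases leads from $s$ to an exit.

The *high-water mark* $\mathrm{hwm}_h(s)$ is the minimum, over all plans for $s$, of the largest value of $h$ on the plan (cf. Wilt & Ruml, 2014). The *barrier* of $h$ on a task is the maximum of $\mathrm{hwm}_h(s)-h(s)$ over the solvable states.

The barrier is at most $\Delta$ iff every solvable non-goal state $s$ can reach a strictly better state without exceeding $h(s)+\Delta$. For one direction, cut a plan at its first better state. For the other, concatenate such paths. In particular, *$h$ has no local minima iff its barrier is 0.*

In all tasks we construct, every DTG is connected. By Hoffmann's result, every state is then reachable from every other. Our local minima therefore always occur in reachable, solvable states.

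---
1. Hoffmann lets an inverse transition have a subset of the conditions, and lets operators omit the precondition on the variable they change. This is no more general. Replace an operator of the latter kind by one copy per start value. Taking inverses repeatedly then shows that each transition is subsumed by one whose inverse has exactly the same conditions. Dropping the others changes neither the state space nor any of the functions defined in this section.

## 3. An Illustrative Example

We begin with forgetting, which is easy to arrange if an operator may have many conditions.

Let $\varphi$ be a CNF formula over $v_1,\dots,v_n$ with clauses $C_1,\dots,C_m$, among them all the clauses $v_i\vee\neg v_i$. For each $i$, the DTG of a variable $y_i$ is the path $-2,-1,0,1,2$, without conditions. Its two ends stand for false and true.

One more variable $z$ has the values $z_0,\dots,z_{m+1}$, and the goal is $z=z_{m+1}$. The edge $\{z_0,z_1\}$ has the $n$ conditions $y_i=0$. Between $z_j$ and $z_{j+1}$ there is one edge for each literal of $C_j$. Its condition is $y_i=2$ for the literal $v_i$, and $y_i=-2$ for $\neg v_i$. Let $s_I$ be the state with $z=z_1$ and all $y_i=0$.

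Let $h$ be an upper heuristic without local minima. Say that $\varphi$ is satisfiable. Consider the state $s$ in which $z=z_0$ and the $y_i$ spell out a satisfying assignment. The first edge of $z$ contributes $2n+1$ to $h^{\mathrm{add}}(s)$, and each clause contributes 1. Thus $h(s)\le 2n+m+1$. Every plan for $s$ passes through $s_I$, immediately after the first move of $z$. Since $h$ does not rise on one of these plans, $h(s_I)\le 2n+m+1$.

Say that $\varphi$ is unsatisfiable. A relaxed plan for $s_I$ moves $z$ at least $m$ times. It takes every $y_i$ to one end, and it must take some $y_i$ to both ends. Thus $h(s_I)\ge h^+(s_I)\ge 2n+m+2$. We have proved:

**Proposition 1.** *Every upper heuristic that has no local minima on the basic tasks of depth 1 is **NP**-hard to compute on these tasks.*

The reduction never constructs $s$, which it could not find. It suffices that $s$ exists and that $h$ behaves well there.

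## 4. Synopsis of Technical Results

Table 1 lists the results. Each row states how hard it is to compute a heuristic that lies in the given range and has no local minima on the given basic tasks.

| Range | Basic tasks | Complexity | Result |
|---|---|---|---|
| $h^+\le h\le h^{\mathrm{add}}$ | $d=1$ | **NP**-hard | Proposition 1 |
| lower, or upper | chains, $p=1$ | **W[1]**-hard in $d$ | Theorem 1 |
| $h^L\le h\le 2^{(\log N)^{1-\varepsilon}}\max\{h^{\mathrm{add}},h^*\}$ | $p=1$ | **NP**-hard | Theorem 2 |
| lower, or upper | all | time $N^{O(pd)}$ | Theorem 3 |
| $h^{\mathrm{dtg}}\le h\le h^+$ | complete goal | polynomial time | Theorem 4 |

Table 1: The cost of having no local minima.

The results fall into two parts.

(A) Section 5 shows that commitment and forgetting can both be enforced with a single condition per operator. Theorem 1 uses each mechanism separately. Theorem 2 uses one after the other. It covers heuristics that lie sometimes below and sometimes above $h^+$, and also admissible heuristics stronger than $h^+$, provided they dominate $h^L$. Both theorems still apply if $h$ is allowed to rise by a large amount.

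(B) Section 6 shows that the restrictions in (A) matter. For bounded $d$ and $p$, local minima can be removed within either range. For complete goals, they can be removed at any depth if $h^{\max}$ or $h^L$ is replaced by $h^{\mathrm{dtg}}$ as the lower limit.

## 5. Forcing Local Minima

We need to force many variables into prescribed values at the same time, although each operator inspects only one of them.

**Definition 1.** *A* gate *at a value $a$ of a variable consists of two new values, its* middle *and its* end. *An* entry edge *joins $a$ to the middle, an* exit edge *joins the middle to the end, and no other edge touches the new values.*

*A* gate chain *consists of variables $v_1,\dots,v_t$ and some gates on each. A value is* outside *if it is neither the middle nor the end of one of these gates. For $j>1$, every entry edge on $v_j$ must require $v_{j-1}$ to be in a set of outside values. Every exit edge on $v_j$ must require $v_{j-1}$ to be at the end of a gate of the chain.*

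In our constructions, the gates on $v_1$ have no conditions.

**Lemma 1.** *A path that takes $v_t$ from an outside value to the end of a gate of the chain contains a state in which every $v_j$ is at the middle of a gate of the chain.*

*Proof.* Let $s_\beta$ be the first state of the path with $v_t$ at an end. Let $s_\alpha$ be the last state before it with $v_t$ outside. The segment $s_{\alpha+1},\dots,s_{\beta-1}$ is non-empty, and $v_t$ is at a middle throughout it. This proves the case $t=1$.

For $t>1$, the step into $s_{\alpha+1}$ takes an entry edge, so $v_{t-1}$ is outside in $s_{\alpha+1}$. The step out of $s_{\beta-1}$ takes an exit edge, so $v_{t-1}$ is at an end in $s_{\beta-1}$. Apply induction to the segment. □

With several gates per variable, the state of Lemma 1 records a choice for each variable. With one gate per variable, it records nothing. These are our two mechanisms.

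### 5.1 Lower and Upper Heuristics

We reduce from Multicolored Clique. The input is a graph with $n$ vertices, partitioned into classes $V_1,\dots,V_k$. The question is whether some clique has a vertex in every class. This problem is **W[1]**-hard in $k$ (Fellows, Hermelin, Rosamond, & Vialette, 2009). Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ (Chen, Huang, Kanj, & Xia, 2006; see Cygan et al., 2015). We may assume that $k\ge2$ and that any two classes are joined by an edge.

For an integer $w$ to be chosen later, put $w_j=2^{k-j}w$ and $K=2^kw$. Then

$$w_1+\dots+w_j=K-w_j\qquad\text{for all } j. \tag{2}$$

**Definition 2.** *The tasks $\Pi_{\mathrm{low}}$ and $\Pi_{\mathrm{up}}$ have the variables $x_1,\dots,x_k,z$. They share the following parts.*

1. *The variable $x_j$ has a* hub *$c$. For each $u\in V_j$, a* leg *of $w_j$ edges without conditions leads from $c$ to a* tip *$t_u$. The legs share only the hub.*
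2. *For each $u\in V_j$ and each vertex $v$ of an earlier class, $x_j$ has a value $r_{u,v}$, adjacent only to $t_u$. We say that $t_u$* reports *$u$ and that $r_{u,v}$* reports *$v$. The edge $\{t_u,r_{u,v}\}$ requires $x_{j-1}$ to report $v$.*
3. *The variable $z$ has values $z_0,\dots,z_{q+1}$, where $q=\binom k2$. The edge $\{z_0,z_1\}$ requires $x_k$ to be at the end of a gate. For the $\ell$-th pair of classes and each graph edge $uv$ between them, a path of two edges leads from $z_\ell$ to $z_{\ell+1}$ through a new value. Its edges require $x_k$ to report $u$ and $v$, respectively. The goal contains $z=z_{q+1}$, and initially $z=z_0$.*

*The tasks differ in their gate chain on $x_1,\dots,x_k$.*

- *In $\Pi_{\mathrm{low}}$ there is a gate at every tip. For $j>1$, its entry edge requires $x_{j-1}$ to be at the hub. Each $x_j$ starts at its hub, which is also its goal.*
- *In $\Pi_{\mathrm{up}}$ there is a gate at every hub. For $j>1$, its entry edge requires $x_{j-1}$ to be at a tip. Each $x_j$ starts at the middle of its gate and has no goal.*

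Both tasks are basic, have $p=1$, and have the chain $x_1\to\dots\to x_k\to z$ as their causal graph.

In $\Pi_{\mathrm{low}}$, a clique yields a relaxed plan of length about $K-w$, using one leg per variable. By Lemma 1, every real plan commits to one tip per variable. From such a state, the hubs can be reached only one after another, so that $h^{\max}$ adds up the leg lengths. If there is no clique, some $x_j$ is also needed at a second tip. By (2), this brings the cost to $K$, *whichever $j$ it is*. That is the purpose of the halving leg lengths: they let a single critical path outweigh an entire relaxed plan.

In $\Pi_{\mathrm{up}}$, the state that sits at the tips of a clique has an $h^{\mathrm{add}}$ value of about $K-w$. Every plan for that state passes through $s_I$. If there is no clique, then $h^+(s_I)\ge K$.

Choosing $w$ large makes the gap almost as large as the task.

**Theorem 1.** *Fix $0<\varepsilon<1$, and consider the basic tasks with $p=1$ whose causal graph is a chain. Let $h$ be a lower heuristic or an upper heuristic whose barrier on every such task is at most $N^{1-\varepsilon}$. Let $f$ be computable. Then $h$ cannot be computed in time $f(d)N^{O(1)}$ unless $\mathbf{FPT}=\mathbf{W[1]}$, and it cannot be computed in time $f(d)N^{o(d)}$ unless ETH fails. For lower heuristics, this holds even if only complete goals are considered.*

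The full proof is in Appendix A.1. The barrier bound is nearly optimal for lower heuristics, whose finite values are at most $N$.

### 5.2 Heuristics That Count Landmarks

Theorem 1 relies on $h^+$ being an exact limit of the range. If the heuristic dominates $h^L$, we can afford a large slack.

Let $F_1,\dots,F_n$ be non-empty families of non-empty subsets of $\{1,\dots,m\}$. Let OPT be the least size of $S_1\cup\dots\cup S_n$ with $S_j\in F_j$. This is the minimum monotone satisfying assignment problem for AND-OR-AND formulas. For every fixed $\delta>0$, it is **NP**-hard to estimate OPT within a factor $2^{(\log M)^{1-\delta}}$, where $M$ is the input size (Dinur & Safra, 2004).

We represent each element by a variable with a long path, and each family by a variable with one gate per set. One gate chain makes every plan forget an optimal choice of sets. A second one makes it commit to some choice. In the committed state, the path of every element in the chosen sets consists of landmarks.

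**Theorem 2.** *Fix $0<\varepsilon<1$ and let $\rho=2^{(\log N)^{1-\varepsilon}}$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time heuristic $h$ satisfies both*

$$h^L\le h\le\rho\cdot\max\{h^{\mathrm{add}},h^*\}\qquad\text{and}\qquad \mathrm{hwm}_h\le\rho\cdot h$$

*in all solvable states of all basic tasks with $p=1$ and a complete goal.*

The full proof is in Appendix A.2. The first condition holds for every upper heuristic, and for every admissible heuristic that dominates $h^L$. Unless $\mathbf P=\mathbf{NP}$, each polynomial-time heuristic of these kinds therefore has states from which every plan multiplies the heuristic value by more than $\rho$ on the way.

## 6. Removing Local Minima

We now order the variables topologically, with parents first.

### 6.1 Bounded Depth

To move a variable, one can establish the conditions of the edge recursively, take the edge, and undo the preparation. If $d$ and $p$ are small, few variables are displaced at any time. The state in which the excursion began can then be guessed, so nothing is forgotten. The possible commitments can be enumerated as well.

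**Definition 3.** *For a non-goal state $b$, let $x(b)$ be the last variable with an unsatisfied goal. A* macro *from $b$ is a path of length at most $(2pD)^d$ that ends in a state differing from $b$ exactly on $x(b)$, and all of whose states differ from $b$ on at most $pd+1$ variables.*

For the lower range, let $h_0\le h^+$ be any given heuristic. Let $G_0$ be the set of goal states. For $\lambda\ge1$, call a macro *$\lambda$-good* if it ends in $G_{\lambda-1}$ and $h_0\le\lambda$ on all its states. Let $G_\lambda$ consist of $G_{\lambda-1}$ and the start states of the $\lambda$-good macros. For non-goal $s$, define

$$h_{\mathrm{low}}(s)=\min\{\lambda : s \text{ lies on a $\lambda$-good macro}\}.$$

For the upper range, let $W(b)$ be the edge set of FF's relaxed plan for $b$, using the best supporters of $h^{\mathrm{add}}$ and a fixed tie-breaking rule. Write $h^{\mathrm{FF}}(b)=|W(b)|$. Let $\pi(b)$ be the macro that executes the first move of $x(b)$ in this relaxed plan. Appendix A.3 specifies both. For non-goal $s$, define

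$$h_{\mathrm{up}}(s)=\min\{h^{\mathrm{FF}}(b) : s\text{ lies on }\pi(b)\}.$$

Both heuristics are 0 on goal states, and a minimum over the empty set is $\infty$. In both, a state takes its value from a macro that passes through it. The rest of that macro leads to a better state.

**Theorem 3.** *On basic tasks, $h_0\le h_{\mathrm{low}}\le h^+\le h_{\mathrm{up}}\le h^{\mathrm{FF}}\le h^{\mathrm{add}}$. Neither $h_{\mathrm{low}}$ nor $h_{\mathrm{up}}$ has local minima, and their exit distances are less than $(2pD)^d$. Both are computable in time $N^{O(pd)}$, counting an evaluation of $h_0$ as one step.*

The full proof is in Appendix A.3. For fixed $p$, Theorem 1 shows that the exponent is optimal up to a constant factor, under ETH. Proposition 1 shows that the dependence on $p$ cannot be dropped for upper heuristics, unless $\mathbf P=\mathbf{NP}$.

A class of acyclic graphs that is closed under subgraphs either has bounded depth or contains every chain. Theorem 1, and Theorem 3 with $h_0=h^{\max}$, thus yield a dichotomy.

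**Corollary 1.** *Assume $\mathbf{FPT}\ne\mathbf{W[1]}$. Fix $p\ge1$ and a class $\mathcal G$ of directed acyclic graphs that is closed under subgraphs. For the basic tasks with at most $p$ conditions per edge and causal graph in $\mathcal G$, the following are equivalent:*

1. *Some polynomial-time lower heuristic has no local minima.*
2. *Some polynomial-time upper heuristic has no local minima.*
3. *The graphs in $\mathcal G$ have bounded depth.*

### 6.2 Arbitrary Depth

Commitment hurts $h^{\max}$ and $h^L$ because, under these heuristics, the choices of different variables interact. Under $h^{\mathrm{dtg}}$ they just add up, and we can anticipate them by dynamic programming.

Let the goal be complete, and let the variables be $x_1,\dots,x_n$. Let $\phi_j(c)$ be the DTG distance from the value $c$ of $x_j$ to its goal value. For an edge $e=\{c,c'\}$ of $x_j$, put $\phi_j(e)=\max\{\phi_j(c),\phi_j(c')\}$. Starting from $H_0=0$, define

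$$B_j(c)=\min_P\ \max_{e\in P}\ \big(\phi_j(e)+H_{j-1}(s_G[\mathrm{cond}(e)])\big),$$

$$H_j(s)=\max\{\phi_j(s(x_j))+H_{j-1}(s),\ B_j(s(x_j))\}.$$

Here $P$ ranges over the DTG paths from $c$ to the goal value of $x_j$, and the empty path has value 0. Intuitively, $B_j(c)$ is the highest level that must be crossed to bring $x_j$ home while the earlier variables make excursions from their goals.

**Theorem 4.** *On basic tasks with a complete goal, $H_n$ satisfies $h^{\mathrm{dtg}}\le H_n\le h^+$ and has no local minima. After polynomial-time preprocessing, it can be evaluated with $O(n)$ arithmetic operations per state.*

The full proof is in Appendix A.4. The lower half of Theorem 1, and Theorem 2, already hold for complete goals. So their lower limits $h^{\max}$ and $h^L$ cannot be replaced by $h^{\mathrm{dtg}}$, or by the number of unsatisfied goals.

## 7. Related Work

The closest work is Hoffmann's (2011). His positive results concern $h^+$. He shows by example that his local analysis can err when it is given a non-optimal relaxed plan, and he asks whether other heuristics can be analyzed too. His **PSPACE**-completeness results are about detecting local minima of the one heuristic $h^+$ in unrestricted tasks. Ours quantify over all heuristics in a range, on tasks where $h^+$ is known to have none.

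Hoffmann also observes that a plan for a basic task can be built by carrying along one non-optimal relaxed plan and shortening it repeatedly. Our results for upper heuristics show that this memory cannot in general be replaced by a tractable function of the current state. Memory does not help on the lower side. There, our proof bounds $h$ from above only in $s_I$, so it applies to path-dependent heuristics as well.

Helmert, Sievers, Rovner, and Corrêa (2022) study the verification and synthesis of descending, dead-end avoiding heuristics, following Seipp, Pommerening, Röger, and Helmert (2016). They obtain **PSPACE**-completeness for potential heuristics on general tasks, and lower complexity for variants of the property. In our setting plan existence is tractable, plateaus are permitted, the form of the heuristic is arbitrary, and a heuristic without local minima is trivial to write down. The hardness comes entirely from asking that it also be a reasonable distance estimate.

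Betz and Helmert (2009) study the hardness of computing and approximating $h^+$. Results of that kind do not imply ours, since each of our ranges contains polynomial-time heuristics. Fickert and Hoffmann (2017) remove local minima during search by refining the relaxation, without a polynomial bound on the refinement. High-water marks and the depth of local minima are established tools for explaining greedy search (Wilt & Ruml, 2014; Heusner, Keller, & Helmert, 2017; Cohen & Beck, 2018). We are not aware of earlier lower bounds on them that hold for all tractable heuristics in a range.

Our positive results reuse known ideas. Solving acyclic reversible tasks recursively goes back at least to Williams and Nayak (1997) and Jonsson and Bäckström (1998). Searching within a bounded Hamming distance is the basis of the width notions of Chen and Giménez (2007). Corollary 1 is modeled on their classification of causal graph classes for plan existence (Chen & Giménez, 2010). The recursion for $H_n$ resembles the register count of Sethi and Ullman (1970), and Lemma 1 is in the spirit of bottleneck arguments for pebble games.

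## 8. Conclusion

On basic tasks, the absence of local minima under $h^+$ is tied to its intractability. Under standard assumptions, no polynomial-time lower or upper heuristic shares this property. With a bounded number of conditions per operator, the property can be recovered exactly when the causal graph has bounded depth.

These are worst-case statements. They are compatible with the good behavior of FF's heuristic in benchmarks, and Theorem 3 applies to shallow domains such as Logistics. We have not evaluated the heuristics of Section 6 experimentally. Of these, $H_n$ is cheap enough to try.

Three questions remain open. First, our reductions use large variable domains, and we do not know what happens for bounded ones. Second, we have not excluded a tractable heuristic without local minima between $h^{\max}$ and $h^{\mathrm{add}}$. By Theorems 1 and 2, it would have to exceed $h^+$ in some states and fall below the landmark count in others. Third, we do not know whether Theorem 4 extends to partial goals.

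## Appendix A. Technical Details and Proofs

### A.1 Lower and Upper Heuristics

We first show that each task of Definition 2 separates graphs with and without a multicolored clique. Recall that $w_1+\dots+w_k=K-w$.

**Lemma 2.** *In $\Pi_{\mathrm{low}}$, if there is a multicolored clique, then $h^+(s_I)\le K-w+k^3+1$. If there is none, then every plan for $s_I$ contains a state $s$ with $h^{\max}(s)\ge K$.*

*Proof.* Let $u_1,\dots,u_k$ be a clique with $u_j\in V_j$. For $j=1,\dots,k$, the relaxed plan walks $x_j$ to $t_{u_j}$, passes through the gate there, and reaches $r_{u_j,u_i}$ for all $i<j$. The entry conditions hold in $s_I$, and all other conditions were reached for $x_{j-1}$. The relaxed plan then moves $z$ along the paths of the clique's edges. The goals $x_j=c$ hold in $s_I$. The length is $K-w+2k+q+(1+2q)$, which is at most $K-w+k^3+1$.

Now assume there is no clique. Every plan takes $x_k$ from the hub to the end of a gate, because $z$ must leave $z_0$. Apply Lemma 1 to the part of the plan before $z$ first moves. We obtain a state $s$ in which $z=z_0$ and each $x_j$ is at the middle of the gate at some tip $t_{u_j}$.

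Consider the $h^{\max}$ costs in $s$. By following cheapest achievers backwards, every fact $x=a$ is reached along a DTG path from $s(x)$ on which each value costs more than the preceding value and more than the condition of the edge into it.

A path from $s(x_j)$ to the hub takes the entry edge and then a whole leg. For $j>1$, the entry edge has the condition $x_{j-1}=c$. So $x_1=c$ costs at least $w_1$, and $x_j=c$ costs at least $w_j$ more than $x_{j-1}=c$. By (2), $x_j=c$ costs at least $K-w_j$.

For $v\in V_j\setminus\{u_j\}$, a path to $t_v$ passes the hub and then another leg. So $t_v$ costs at least $K$. No value $r_{u,v}$ holds in $s$, and reaching one requires the preceding variable to report $v$. By induction, every value reporting $v$ costs at least $K$.

Some two vertices $u_i,u_j$ are non-adjacent. So each two-edge path for the pair $V_i,V_j$ requires a report of a vertex other than $u_i$ and $u_j$. Every DTG path from $z_0$ to $z_{q+1}$ traverses one of these paths. Hence $h^{\max}(s)\ge K$. □

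**Lemma 3.** *In $\Pi_{\mathrm{up}}$, if there is a multicolored clique, then some state $s$ has $h^{\mathrm{add}}(s)\le K-w+k^3+1$, and every plan for $s$ contains $s_I$. If there is none, then $h^+(s_I)\ge K$.*

*Proof.* Let $u_1,\dots,u_k$ be a clique with $u_j\in V_j$. Let $s$ have $z=z_0$ and $x_j=t_{u_j}$ for all $j$. Lemma 1, applied before the first move of $z$, shows that every plan for $s$ contains $s_I$.

Consider the $h^{\mathrm{add}}$ costs in $s$. The entry edges have conditions that hold in $s$. So the gate end of $x_j$ costs at most $w_j+2$ plus the cost of the gate end of $x_{j-1}$, if there is one. For $x_k$, this gives at most $K-w+2k$. By induction on $j$, the value $r_{u_j,u_i}$ costs at most $j-i$. So each of the $2q$ edges of $z$ that belong to the clique contributes at most $k$. Altogether,

$$h^{\mathrm{add}}(s)\le K-w+2k+1+k^2(k-1)\le K-w+k^3+1 .$$

Now assume there is no clique, and take any relaxed plan for $s_I$. Let $U$ be the set of vertices whose tips it reaches. A value reporting $v$ can be reached only if $t_v$ is reached. Since $z$ reaches $z_{q+1}$, the set $U$ contains an edge between any two classes. It therefore meets every class and, not being a multicolored clique, meets some class twice. Each vertex of $U\cap V_j$ accounts for $w_j$ operators of its own. So the relaxed plan has length at least $(K-w)+w=K$. □

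*Proof of Theorem 1.* There is an absolute integer constant $C\ge1$ such that both tasks have size $N\le Qw$, where $Q=C\,2^kn^3$. Choose $w=(4Q)^{\lceil1/\varepsilon\rceil}$. Then

$$N^{1-\varepsilon}\le Qw/w^{\varepsilon}\le w/4\qquad\text{and}\qquad k^3+1\le Q\le w/4 .$$

Let $h$ be a lower heuristic, and use $\Pi_{\mathrm{low}}$, whose goal is complete. If there is a clique, then $h(s_I)\le h^+(s_I)\le K-3w/4$. Otherwise $\mathrm{hwm}_h(s_I)\ge K$ by Lemma 2, and the barrier bound gives $h(s_I)\ge K-w/4$.

Let $h$ be an upper heuristic, and use $\Pi_{\mathrm{up}}$. If there is a clique, then the state $s$ of Lemma 3 gives

$$h(s_I)\le\mathrm{hwm}_h(s)\le h(s)+w/4\le K-w/2 .$$

Otherwise $h(s_I)\ge h^+(s_I)\ge K$.

In both cases, a clique exists iff $h(s_I)\le K-w/2$. The tasks have depth $k$ and can be constructed in time $(2^kn)^{O(1)}$, for fixed $\varepsilon$. So the two running times in the theorem would solve Multicolored Clique in time $f'(k)n^{O(1)}$ and $f'(k)n^{o(k)}$, respectively, for a computable $f'$. □

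### A.2 Heuristics That Count Landmarks

*Proof of Theorem 2.* Given $F_1,\dots,F_n$, put $L=4(m+n)+2n(m+2)+2$. The variables, in order, are $y_1,\dots,y_m,x_1,\dots,x_n,z$.

- The DTG of $y_i$ contains a path $0,1,\dots,L$ without conditions. Its hub is 0.
- The variable $x_j$ has a hub. For each $S\in F_j$, a leg of $|S|$ edges leads from the hub to a tip $t_S$. These edges have the conditions $y_i=L$ for $i\in S$, one each.
- The *hub chain* is a gate chain on $y_1,\dots,y_m,x_1,\dots,x_n$, with one gate at each hub. An entry edge requires the preceding variable to be in $\{0,L\}$ if that variable is some $y_i$, and at its hub if it is some $x_j$.
- The *tip chain* is a gate chain on $x_1,\dots,x_n$, with one gate at each tip. For $j>1$, an entry edge requires $x_{j-1}$ to be at its hub.
- The DTG of $z$ is the path $z_0,z_1,z_2$. Its first edge requires $x_n$ to be at the end of its hub gate. Its second edge requires $x_n$ to be at the end of a tip gate.

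The goal is $z=z_2$ with all other variables at their hubs. In $s_I$, we have $z=z_0$, and all other variables are at the middles of their hub gates. The task is basic, has $p=1$ and a complete goal, and has size polynomial in $M$. Let $h$ satisfy both conditions of the theorem.

*Commitment.* Every plan for $s_I$ takes $x_n$ to the end of a tip gate. By Lemma 1 for the tip chain, it contains a state $s$ in which each $x_j$ is at the middle of the gate at some tip $t_{S_j}$.

A relaxed plan for $s$ must return $x_j$ to its hub along the leg of $S_j$. So for each $i\in S_1\cup\dots\cup S_n$, the set of values it reaches for $y_i$ contains $L$, and also the goal value 0. This set is connected and the DTG is a tree, so it contains all of $0,\dots,L$. At most one of these values holds in $s$. Hence $h^L(s)\ge L\cdot\mathrm{OPT}$, and

$$\rho\,h(s_I)\ge\mathrm{hwm}_h(s_I)\ge L\cdot\mathrm{OPT}. \tag{3}$$

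*Forgetting.* Let $S_1,\dots,S_n$ be an optimal choice with union $U$. Let $s^*$ have $y_i=L$ for $i\in U$, have $z=z_0$, and have all other variables at their hubs. By Lemma 1 for the hub chain, applied before $z$ first moves, every plan for $s^*$ contains $s_I$.

We bound $h^{\mathrm{add}}(s^*)$. The goals on the $y_i$ cost $L\cdot\mathrm{OPT}$ in total. Every entry edge has a copy whose condition holds in $s^*$, and the conditions on the legs of the $S_j$ hold as well. So the end of the hub gate of $x_n$ costs at most $L\cdot\mathrm{OPT}+2(m+n)$. The end of the gate at $t_{S_n}$ costs at most $n(m+2)$. With the two moves of $z$, and since $\mathrm{OPT}\ge1$, we get $h^{\mathrm{add}}(s^*)\le3L\cdot\mathrm{OPT}$.

We bound $h^*(s^*)$ by the following plan.

1. Move the $y_i$ with $i\in U$ to 0.
2. Enter the hub gates from the last variable to the first, then take their exit edges from the first to the last.
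3. Move $z$ to $z_1$, and undo steps 2 and 1.
4. For $j=n,\dots,1$, walk $x_j$ to $t_{S_j}$ and enter the gate there. Then take the exit edges for $j=1,\dots,n$.
5. Move $z$ to $z_2$, undo step 4, and repeat step 1.

Its length is at most $3L\cdot\mathrm{OPT}+L\le4L\cdot\mathrm{OPT}$. Therefore

$$h(s_I)\le\mathrm{hwm}_h(s^*)\le\rho\,h(s^*)\le4\rho^2L\cdot\mathrm{OPT}. \tag{4}$$

By (3) and (4), the value $h(s_I)$ determines OPT within a factor $4\rho^3$. Since $N$ is polynomial in $M$, this factor is below $2^{(\log M)^{1-\varepsilon/2}}$ for large $M$. The result of Dinur and Safra gives $\mathbf P=\mathbf{NP}$. □

### A.3 Bounded Depth

The *level* of a variable is the number of arcs on a longest causal graph path ending in it. We repeatedly use the following immediate fact. If $x=a$ lies in $R_W(b)$, then some simple DTG path from $b(x)$ to $a$ consists of edges of $W$ whose conditions lie in $R_W(b)$.

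**Lemma 4.** *Let $x$ have level $\ell$, and let $e=\{b(x),c\}\in W$ be an edge of $x$ with $\mathrm{cond}(e)\subseteq R_W(b)$. Then there is a path from $b$ to $b[x=c]$ of length at most $(2pD)^\ell$ that uses only edges of $W$. It moves only $x$ and ancestors of $x$, and each of its states differs from $b$ on at most $p\ell$ variables other than $x$. It can be computed in time polynomial in $N$ and $(2pD)^\ell$.*

*Proof.* If $\ell=0$, then $e$ has no conditions, and we simply take it.

Otherwise, process the conditions $y=a$ of $e$ from the last variable to the first. For each, take a simple DTG path to $a$ as above. It has at most $D-1$ edges, and we traverse each of them by induction. This is possible because, by (1), the set $R_W$ stays the same. Only $y$ and its ancestors move, so the conditions already established are preserved.

Now take $e$, and then reverse all the preparatory moves. None of them has a condition on $x$, so the reversal is applicable.

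The length is at most $1+2p(D-1)(2pD)^{\ell-1}\le(2pD)^\ell$. At any time, the displaced variables other than $x$ are at most $p$ condition variables of $e$, and at most $p(\ell-1)$ further ones. □

For $x=x(b)$, the path of Lemma 4 is a macro.

*Proof of Theorem 3, for $h_{\mathrm{low}}$.* By definition, $h_{\mathrm{low}}\ge h_0$, and $b\in G_\lambda$ implies $h_{\mathrm{low}}(b)\le\lambda$.

We show by induction on $\lambda$ that $h^+(b)=\lambda$ implies $b\in G_\lambda$. This gives $h_{\mathrm{low}}\le h^+$. The case $\lambda=0$ is clear.

For $\lambda\ge1$, let $W$ have size $\lambda$ with $s_G\subseteq R_W(b)$, and let $x=x(b)$. Take a simple path of edges of $W$ from $b(x)$ to the goal value of $x$, with conditions in $R_W(b)$. Let $e$ be its first edge. Lemma 4 gives a macro that traverses $e$ and ends in a state $b'$. By (1), all its states have $h_0\le h^+\le\lambda$.

Moreover, $s_G\subseteq R_{W\setminus\{e\}}(b')$. Indeed, the variables before $x$ reach the same values as from $b$, the rest of the path takes $x$ to its goal, and the goals of later variables already hold. So $h^+(b')\le\lambda-1$, and $b'\in G_{\lambda-1}$ by induction. The macro is thus $\lambda$-good.

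Next, let $0<h_{\mathrm{low}}(s)=\lambda<\infty$, and follow a $\lambda$-good macro from $s$ to its last state. All states on the way have value at most $\lambda$, and the last has value at most $\lambda-1$. The predecessor of the first state with value below $\lambda$ is an exit. It is reached at constant value, in fewer than $(2pD)^d$ steps. Iterating also shows that states of finite value are solvable.

It remains to compute $h_{\mathrm{low}}(s)$. Only $\lambda\le N$ matters. A macro through $s$ starts in one of the $N^{O(pd)}$ states $b$ within Hamming distance $pd+1$ of $s$.

Fix such a $b$. Every state reached from $b$ by a sequence of whole macros is obtained by choosing a fact $x=c$, setting it, and setting all goal variables after $x$ to their goal values. So there are at most $N$ such states.

For each of these states and each $\lambda$, run breadth-first search in the Hamming ball of radius $pd+1$ around it, restricted to states with $h_0\le\lambda$. This tells us where its macros with $h_0\le\lambda$ can end. For $b$ itself, a second search from $s$ in the same ball tells us which of these macros can pass through $s$. Membership in $G_1,G_2,\dots$ then follows from the definition. The total time is $N^{O(pd)}$. □

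*Proof of Theorem 3, for $h_{\mathrm{up}}$.* We first specify $W(b)$, for solvable $b$. Give each edge the weight 1 plus the $h^{\mathrm{add}}$ cost of its conditions in $b$. The $h^{\mathrm{add}}$ cost of a fact $f=(x=c)$ is then the least weight of a DTG path from $b(x)$ to $c$.

Break ties by giving the $i$-th edge of the task a secondary weight $2^i$. The best path $P_b(f)$ is then unique, and its subpaths are best paths too. Let $W(b)$ be the least edge set that contains $P_b(f)$ whenever $f$ is a goal or a condition of an edge in the set.

By induction over the variables, the goal and all conditions of edges in $W(b)$ lie in $R_{W(b)}(b)$. Also $|W(b)|\le h^{\mathrm{add}}(b)$, because $h^{\mathrm{add}}$ counts the same edges with repetitions.

For non-goal $b$, let $x=x(b)$, let $f$ be the goal fact of $x$, and let $e$ be the first edge of $P_b(f)$. Let $\pi(b)$ be the macro computed by Lemma 4 for $W(b)$ and $e$, and let $b'$ be its last state.

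A solvable non-goal state $s$ lies on $\pi(s)$, so $h_{\mathrm{up}}\le h^{\mathrm{FF}}$. By (1), every state on $\pi(b)$ has $h^+\le|W(b)|$. So $h^+\le h_{\mathrm{up}}$.

We claim that $W(b')\subseteq W(b)\setminus\{e\}$. Neither set has an edge on a variable after $x$, since the goals of these variables hold in both states. So the edges of $x$ in the two sets are exactly those of $P_b(f)$ and $P_{b'}(f)$. The weights of the edges of $x$ and of earlier variables depend only on the variables before $x$, where $b$ and $b'$ agree. Hence $P_{b'}(f)$ is $P_b(f)$ without $e$, and the best paths for earlier variables are unchanged. This proves the claim.

If $b$ attains the minimum in the definition of $h_{\mathrm{up}}(s)$, then all states on $\pi(b)$ have value at most $h_{\mathrm{up}}(s)$. By the claim, $b'$ has a strictly smaller value. The statements on local minima and exit distance follow as before.

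To evaluate $h_{\mathrm{up}}(s)$, compute $\pi(b)$ for all solvable non-goal states $b$ within Hamming distance $pd+1$ of $s$. This takes time $N^{O(pd)}$. □

### A.4 Arbitrary Depth

*Proof of Theorem 4.* The function $H_j$ depends only on $x_1,\dots,x_j$. Given $H_{j-1}$, the table $B_j$ results from a bottleneck path computation. This gives the running time. The bound $H_n\ge h^{\mathrm{dtg}}$ is immediate.

For the upper bound, let $W$ have size $h^+(s)<\infty$, with $s_G\subseteq R:=R_W(s)$. Let $a_j$ be the number of edges of $x_j$ in $W$. We show by induction that

$$H_j(t)\le a_1+\dots+a_j\qquad\text{for every state } t\subseteq R .$$

The values of $x_j$ in $R$ include its goal value. They are connected by edges of $W$ whose ends and conditions lie in $R$. So $\phi_j\le a_j$ on all these values. For each such edge $e$ we have $s_G[\mathrm{cond}(e)]\subseteq R$, so the induction hypothesis applies to this state. Hence $B_j\le a_1+\dots+a_j$ on all these values. The first term in the definition of $H_j(t)$ obeys the same bound. Taking $t=s$ and $j=n$ gives $H_n(s)\le h^+(s)$.

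For the absence of local minima, we prove the following by induction on $j$. *If $H_j(s)\le\lambda<\infty$, then some path from $s$ moves only $x_1,\dots,x_j$, takes them to their goal values, and has $H_j\le\lambda$ throughout.*

The case $j=0$ is trivial. For $j\ge1$, let $c=s(x_j)$. Then $H_{j-1}(s)\le\lambda-\phi_j(c)$ and $B_j(c)\le\lambda$. First take $x_1,\dots,x_{j-1}$ to their goals, using the induction hypothesis with the bound $\lambda-\phi_j(c)$.

Then follow a DTG path that attains $B_j(c)$. Every value on it has $B_j\le\lambda$. For each of its edges $e$,

$$H_{j-1}(s_G[\mathrm{cond}(e)])\le\lambda-\phi_j(e).$$

By induction, some path takes the first $j-1$ variables from their values in $s_G[\mathrm{cond}(e)]$ to their goals, with $H_{j-1}\le\lambda-\phi_j(e)$ throughout. Its moves do not depend on later variables. Run this path backwards, take $e$, and run it forwards. All states visited have $H_j\le\lambda$. This completes the induction.

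For $j=n$, we obtain that $H_n$ has barrier 0. □
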